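# A Max-Flow Min-Cut Theorem for the Interactions Modeled by Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation rank measures the interaction a function models between two groups of variables. For graph neural networks (GNNs), existing bounds on it require multiplicative aggregation and are stated through a count of walks. We determine the approximate separation rank of GNNs in their usual form, where linear aggregation is followed by an activation function. For tanh, sigmoid, SiLU and Mish, for every graph, partition, depth and width $D$, and for almost all weights, accuracy $\varepsilon$ requires $(\log 1/\varepsilon)^{\kappa+o(1)}$ separable terms, where $\kappa$ equals $D\cdot\mathrm{WR}$ or $D\cdot\mathrm{WR}+1$. Here $\mathrm{WR}$ is the *walk rank* of the partition, which counts only walks that carry independent information. The result follows from an exact theorem for feedforward networks with shared weights: the exponent $\kappa$ is the value of a minimum cut. For ReLU, we prove that $D\cdot\mathrm{WR}$ governs the largest separation rank over quantized features, up to a constant factor in the exponent. Finally, we show that edge sparsification cannot preserve all interactions. There are graphs with $n^{2-\eta}$ edges in which deleting any half of the edges costs some partition a polynomial factor in walk rank.

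## 1 Introduction

*Graph neural networks* (*GNNs*) compute functions of vertex features by passing messages along edges. Their purpose is to let the features of different vertices interact. A theory of their expressivity should therefore say how much interaction a network of given width and depth can model on a given graph.

Most work on expressivity asks which graphs a GNN can tell apart (Xu et al., 2019; Morris et al., 2019). Three lines of work address interactions. Loukas (2020) upper bounds the communication across a cut of the graph. Di Giovanni et al. (2024) upper bound mixed second derivatives. Closest to this paper, Razin, Verbin and Cohen (2023) study *separation rank* across a partition of the vertices. For width $D$ GNNs that aggregate by multiplication, they bound its logarithm by $O(\log D)$ times the *walk index*, a count of the walks that start at the boundary of the partition.

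Two gaps remain. Multiplicative aggregation is rare in practice, and Razin et al. leave the usual architectures open. Moreover, their lower bound has the form $\rho\log(1+(D-1)/\rho)$ for a walk count $\rho$. This is less than $D$ however large $\rho$ is, so it does not show that the number of walks is the governing quantity.

We identify the governing quantity for GNNs with linear aggregation and standard activations. It is the *walk rank*, the value of a maximum flow through the graph unrolled in depth. For tanh, sigmoid, SiLU and Mish, width times walk rank gives the growth exponent of the approximate separation rank to within an additive one. This holds at every width and depth, for graph and vertex prediction, and for almost all weights. For ReLU we obtain bounds that match up to a constant factor.

The underlying theorem is not specific to graphs. For a feedforward network with one of these smooth activations, under an independence condition that permits weight sharing, the exponent is exactly a minimum cut. The main work is the lower bound. We first use Ax's transcendence theorem to show that weight sharing causes no cancellation in the mixed Hessian. We then use a complex pole of the activation to turn this second-order information into a lower bound against all low-rank approximations.

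Razin et al. also propose deleting edges while preserving the ability to model interactions. We show that no algorithm can do so for all partitions, even on some very dense graphs.

Section 2 defines the measure of interaction and Section 3 the networks. Section 4 states the characterization, Section 5 treats sparsification, and Section 6 concludes. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ vertices. For $\mathcal I\subseteq\mathcal V$, write $\mathcal I^c=\mathcal V\setminus\mathcal I$. Each step of a walk follows an edge or stays in place. The submatrix of $B$ with rows $S$ and columns $T$ is $B[S,T]$. "Almost all" refers to Lebesgue measure.

### 2.2 Approximate Separation Rank

Split the coordinates of $x$ into sets $I$ and $J$.

**Definition 1.** The *separation rank* $\mathrm{sep}(f;I)$ is the least $R$ for which $f(x)=\sum_{j=1}^R\phi_j(x_I)\psi_j(x_J)$, with arbitrary real functions $\phi_j,\psi_j$ (Beylkin and Mohlenkamp, 2002). Its approximate version is
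$$\mathrm{sep}_\varepsilon(f;I):=\min\Big\{\mathrm{sep}(\tilde f;I):\ \sup_{\|x\|_\infty\le1}|f(x)-\tilde f(x)|<\varepsilon\Big\}.$$
The *separation exponent* of $f$ is the following limit, when it exists:
$$\lim_{\varepsilon\to0}\frac{\log\mathrm{sep}_\varepsilon(f;I)}{\log\log(1/\varepsilon)}.$$

**Interpretation.** For the smooth networks below, exact separation rank is generically infinite as soon as the two sides interact, so an approximate notion is needed. An analytic function is approximated within $\varepsilon$ by polynomials of degree $O(\log1/\varepsilon)$. If one side has $k$ variables, this takes $O((\log 1/\varepsilon)^k)$ separable terms. The exponent thus counts the real variables through which the sides effectively interact.

## 3 Graph Neural Networks

Fix an *aggregation matrix* $A\in\mathbb R^{n\times n}$ whose nonzero off-diagonal entries correspond exactly to the edges. Sum, mean and degree-normalized aggregation are examples. Starting from features $h_i^{(0)}=x^{(i)}\in\mathbb R^D$, a GNN of width $D$ and depth $L$ computes
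$$h_i^{(l)}=\sigma\Big(\Omega^{(l)}h_i^{(l-1)}+W^{(l)}\sum_jA_{ij}h_j^{(l-1)}+b^{(l)}\Big),\qquad l=1,\dots,L,\tag{1}$$
with $\Omega^{(l)},W^{(l)}\in\mathbb R^{D\times D}$. This is the usual update with a separate root weight (cf. Morris et al., 2019). A head with one hidden layer gives the output
$$f(x)=\sum_{c=1}^Da_c\,\sigma\Big(\Big\langle w_c,\sum_{i\in\mathcal R}h_i^{(L)}\Big\rangle+b_c\Big).\tag{2}$$
Here $\mathcal R=\mathcal V$ for graph prediction and $\mathcal R=\{t\}$ for prediction at a vertex $t$. A partition $(\mathcal I,\mathcal I^c)$ splits the input coordinates according to their vertices.

We call $\sigma$ *standard* if it is tanh, the sigmoid $1/(1+e^{-z})$, SiLU $z/(1+e^{-z})$, or Mish $z\tanh(\log(1+e^z))$.

We analyze (1) as a case of a general *feedforward network*. Such a network has inputs indexed by $I\sqcup J$ and an ordered set $U$ of neurons, the last of which is the output $o$. With $h_v=x_v$ for inputs $v$, it computes
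$$z_u=b_u+\sum_vB_{uv}h_v,\qquad h_u=\sigma(z_u)\qquad(u\in U).\tag{3}$$
The matrix $B$ has rows $U$ and columns $I\cup J\cup U$, and $B_{uv}=0$ for neurons $v\ge u$. Its entries may be tied to one another.

## 4 Theoretical Analysis: Width Times Walk Rank Determines Modeled Interaction

We first state the results informally (Section 4.1), then formally for smooth activations (Section 4.2) and for ReLU (Section 4.3).

### 4.1 Overview and Implications

The layer–vertex pairs that can affect the output are
$$U_{\mathcal R}:=\{(l,i):1\le l\le L,\ \mathrm{dist}(i,\mathcal R)\le L-l\}.$$
Introduce indeterminates $\gamma$ and $g_{(l,i)}$, and put $M=\mathrm{Id}+\gamma A$. The *walk matrix* $Z$ has rows $U_{\mathcal R}$, columns $\mathcal V$, and entries
$$Z_{(l,i),j}=\sum_{\text{walks }j=i_0,\dots,i_l=i}\ \prod_{s=1}^lM_{i_si_{s-1}}\prod_{s=1}^{l-1}g_{(s,i_s)}.$$

**Definition 2.** The *walk rank* of $\mathcal I$ is the largest size of a set $T\subseteq U_{\mathcal R}$ such that both $Z[T,\mathcal I]$ and $Z[T,\mathcal I^c]$ have linearly independent rows over the field of rational functions. We write $\mathrm{WR}_L(\mathcal I)$ for graph prediction, $\mathrm{WR}_{L,t}(\mathcal I)$ for vertex prediction, and $\mathrm{WR}$ when either is meant.

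By the Lindström–Gessel–Viennot lemma, a minor of $Z$ is a signed sum over families of walks that never occupy the same vertex at the same time. The walk rank is therefore the number of meeting points that each side can supply with independent information along non-colliding walks.

**Theorem 1 (informally stated).** *For a standard activation and almost all weights,*
$$\mathrm{sep}_\varepsilon(f;\mathcal I)=(\log1/\varepsilon)^{\kappa+o(1)},\qquad\kappa\in\{D\cdot\mathrm{WR},\ D\cdot\mathrm{WR}+1\}.$$
*For ReLU and $r$-bit features, the largest attainable separation rank is $2^{\Theta(r\cdot D\cdot\mathrm{WR})}$.*

For rational $A$, walk rank is computable in randomized polynomial time. It also satisfies (Appendix B.1)
$$\operatorname{rank}A[\mathcal I^c,\mathcal I]\ \le\ \mathrm{WR}_L(\mathcal I)\ \le\ L\big(\operatorname{rank}A[\mathcal I^c,\mathcal I]+\operatorname{rank}A[\mathcal I,\mathcal I^c]\big).\tag{4}$$

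Walk rank can behave very differently from walk index. Consider sum aggregation and a balanced partition:

| Graph | Walk index | Walk rank |
|---|---|---|
| Complete graph | $n^L$ | at most $2L$ |
| Perfect matching across the partition | $n\,2^{L-1}$ | $n/2$ |

The complete graph has far more walks, but in each layer all vertices on one side receive the same sum from the other side. The matching carries $n/2$ independent messages. Inequality (4) also shows that depth raises walk rank at most linearly, even though the number of walks grows exponentially.

### 4.2 Formal Presentation

**Definition 3.** The *minimum cut* of the network (3) is
$$\kappa:=\min_{X,Y\subseteq U,\ X\cap Y=\emptyset}\Big(\operatorname{rank}B[U\setminus X,\ I\cup X]+\operatorname{rank}B[U\setminus Y,\ J\cup Y]\Big).$$

One may think of the party holding $x_I$ as computing the neurons in $X$, and the party holding $x_J$ as computing those in $Y$. Both compute the remaining neurons. Each rank is the number of real values that one party must announce.

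**Theorem 2.** *For every real-analytic $\sigma:\mathbb R\to\mathbb R$ and every network (3),*
$$\mathrm{sep}_\varepsilon(h_o;I)=O\big((\log1/\varepsilon)^\kappa\big).$$

*Proof sketch (proof in Appendix B.2).* A minimum cut gives a protocol with $\kappa$ real messages. Cauchy's formula expresses the output as a $\kappa$-fold integral of separable functions. Each integral can be discretized with $O(\log1/\varepsilon)$ points. ∎

The central result is that this exponent is exact.

**Theorem 3.** *Let $\sigma$ be standard. Suppose the rows of $B$ are linearly independent over $\mathbb Q$, and every neuron has a path of nonzero weights to $o$.*

1. *The mixed Hessian $\partial^2h_o/\partial x_I\partial x_J$ has rank $\kappa$ at almost every input.*
2. *Fix any real-analytic function $F_0$ of the inputs. For almost all $(a,\lambda,b)\in\mathbb R^3$, the function $f=a\,\sigma(\lambda z_o+b)+F_0$ satisfies*
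$$\mathrm{sep}_\varepsilon(f;I)\ \ge\ \frac12\left(\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^4}\right)^{\kappa}$$
*for all sufficiently small $\varepsilon$.*

*Proof sketch (proof in Appendix B.3).* If the derivatives of the activations were free variables, a max-flow min-cut identity would give the Hessian rank $\kappa$. Ax's theorem shows that they obey no relation that lowers this rank. For the second part, we study a large matrix of Taylor coefficients of $f$. Taking the leading term of its determinant in $a$, then in $\lambda$, then at a pole of $\sigma$, reduces it to a positive integer. The determinant is consequently not too small for almost all parameters, which forces many singular values above the approximation error. ∎

For GNNs, the minimum cut is given by width and walk rank.

**Theorem 4.** *Fix any graph, aggregation matrix, partition, depth and width, and let $f$ be given by (1) and (2).*

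1. *For every real-analytic $\sigma$ and all weights, $\mathrm{sep}_\varepsilon(f;\mathcal I)=O\big((\log1/\varepsilon)^{D\cdot\mathrm{WR}+1}\big)$.*
2. *There is an integer $\kappa^*\in\{D\cdot\mathrm{WR},\,D\cdot\mathrm{WR}+1\}$ such that, for every standard $\sigma$ and almost all weights, the separation exponent of $f$ exists and equals $\kappa^*$.*

*Proof sketch (proof in Appendix B.4).* Diagonalizing the channel weights shows that width multiplies the value of a cut by at most $D$. A network with $D$ independent channels attains this. The output neuron adds at most one. ∎

**Other architectures.** Theorems 2 and 3 reduce the same question for other wirings to linear algebra. As an example, take a recurrent network with a standard activation, $L$ layers, and input and hidden dimension $D$. Split a sequence of length $2S\ge2L$ into halves. For almost all weights, an output neuron reading the final state has separation exponent exactly $LD$ (Appendix B.4).

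### 4.3 ReLU Networks

ReLU networks can be constant on an open set of weights, so we consider the largest attainable rank. Following Cohen and Shashua (2016), we evaluate it on a grid. Let $\mathrm{sep}^{(r)}(f;\mathcal I)$ be the exact separation rank of $f$ restricted to inputs with coordinates in $2^{-r}\mathbb Z\cap[-1,1]$.

**Theorem 5.** *Let $\sigma$ be ReLU and let $A$ be nonnegative and rational, as in sum or mean aggregation. For all rational weights, as $r\to\infty$,*
$$\mathrm{sep}^{(r)}(f;\mathcal I)=O\big(2^{r(D\cdot\mathrm{WR}+1)}\big).$$
*If $D\ge16$, there are rational weights, independent of $r$, for which*
$$\mathrm{sep}^{(r)}(f;\mathcal I)=\Omega\big(2^{r\lfloor(D-13)/3\rfloor\mathrm{WR}}\big).$$

*Proof sketch (proof in Appendix B.5).* Each message of the protocol takes $O(2^r)$ values. Conversely, a few channels can tell each vertex when to forward its data. The network then realizes a maximum flow and compares the two sides at the meeting points. ∎

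## 5 Application: Limits of Expressivity Preserving Edge Sparsification

Every graph has a reweighted subgraph with $O(n)$ edges that preserves all edge cuts within a constant factor (Batson et al., 2012). One might hope for a similar guarantee for modeled interactions. By Theorem 4, this amounts to preserving walk ranks, and that is impossible.

**Theorem 6.** *For every $\eta>0$ there are $\delta>0$ and arbitrarily large graphs $\mathcal G$, with $n$ vertices and at least $n^{2-\eta}$ edges, that have the following property. If $\mathcal H$ is obtained by deleting at least an $n^{-\delta}$ fraction of the edges, then some $\mathcal I$ satisfies*
$$\mathrm{WR}_L^{\mathcal G}(\mathcal I)>0\qquad\text{and}\qquad\mathrm{WR}_L^{\mathcal H}(\mathcal I)\le4L\,n^{-\delta}\,\mathrm{WR}_L^{\mathcal G}(\mathcal I)$$
*for every $L$ and any aggregation matrices on the two graphs.*

*Proof sketch (proof in Appendix B.6).* We build a dense bipartite graph from many matchings. For each matching, all other edges at its left endpoints enter a set much smaller than the matching. Deleting edges of the matching turns this set into a bottleneck. ∎

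At fixed depth, making up for this loss requires polynomially more width. Guarantees for sparsification must therefore restrict the graphs or the partitions. When a task singles out some partitions, the greedy scheme of Razin et al. can be run with their walk ranks in place of walk indices.

## 6 Conclusion

### 6.1 Summary

Under the conditions of Theorem 3, the separation exponent of a feedforward network equals a minimum cut. For GNNs this cut is width times walk rank, up to an additive one. The same product governs ReLU networks on quantized features. Unlike edge cuts, walk ranks cannot in general be preserved by sparse subgraphs.

### 6.2 Limitations and Future Work

The results hold at every width and depth but are asymptotic in accuracy. Their constants depend on the network. They count the dimensions of an interaction and do not measure its magnitude, so they complement derivative bounds for over-squashing. We report no experiments.

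Theorem 2 covers GELU and softplus, but the proof of Theorem 3 does not. The lower bound in Theorem 4 uses the root weight. Without it, Theorem 3 still applies when $A$ is invertible, with that architecture's own minimum cut. Attention and the optimal constant for ReLU remain open.

## A Related Work

**Measuring interactions.** Separation rank has been analyzed for polynomial variants of convolutional, recurrent and graph networks (Cohen and Shashua, 2017; Levine et al., 2018a,b; Razin et al., 2023), often through cuts in tensor networks. Cohen and Shashua (2016) treat ReLU convolutional networks on grids. For analytic activations, Paul (2025) uses polynomial approximation to upper bound entanglement in terms of the total number of neurons. To our knowledge, the exact exponent in Theorems 2 and 3 is new.

**Flows and communication.** Lemma 1 is a rank version of trek separation (Sullivant et al., 2010) and is close to the cut theorem of Avestimehr et al. (2011). Its proof uses the classical rank identity for mixed matrices (Murota, 2000). Abelson (1980) showed that mixed Hessian rank lower bounds the number of smooth real messages needed to compute a function. Lemma 2 and Theorem 3 show that his bound is attained for our networks.

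**Transcendence and poles.** Marcotte and Bruna (2026) apply Ax's theorem to self-attention, and Kojelis and Lutz (2026) connect GNN expressivity with Schanuel's conjecture. The study of tanh networks through their poles goes back to Fefferman (1994).

**Sparsification.** Our construction adapts the lattice constructions of induced matchings by Fischer et al. (2002) and Alon et al. (2012). Such graphs underlie sparsification lower bounds of Goel et al. (2012) and Kapralov et al. (2021). Our variant makes each bottleneck polynomially smaller than its matching.

## B Deferred Proofs

### B.1 Flows and Cuts

For a network (3), take indeterminates $g_u$ and define row vectors
$$Z_u=B[u,I\cup J]+\sum_{v\in U}B_{uv}g_vZ_v.$$
Substituting $g_v=\sigma'(z_v)$ turns $Z_u$ into the gradient of $z_u$. Call $T\subseteq U$ *linked* if $Z[T,I]$ and $Z[T,J]$ both have independent rows. The walk matrix is the case where $U=U_{\mathcal R}$ and consecutive layers are joined by $M$, over the field $\mathbb R(\gamma)$. We call this the *scalar network*.

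**Lemma 1.** *Over any field, $\kappa$ is the largest size of a linked set.*

*Proof.* Let $G=\operatorname{diag}(g_u)$, and let $G',P$ be diagonal matrices of new indeterminates. Put $N=G^{-1}-B[U,U]$ and $N'=G'^{-1}-B[U,U]$. Then $N^{-1}B[U,I\cup J]=GZ$. By the Cauchy–Binet formula, the largest size of a linked set is the rank of
$$H=B[U,I]^\top N^{-\top}P\,N'^{-1}B[U,J].$$
This is the Schur complement of the invertible upper left $2|U|\times2|U|$ block in
$$\mathcal M=\begin{pmatrix}P&N^\top&0\\N'&0&-B[U,J]\\0&-B[U,I]^\top&0\end{pmatrix}.$$
Hence $\operatorname{rank}H=\operatorname{rank}\mathcal M-2|U|$.

Keep rows $X,X'$ of the first two row blocks, columns $Y,Y'$ of the first two column blocks, and both third blocks. The remaining matrix is free of the indeterminates exactly when
$$X\cap Y=X\cap Y'=X'\cap Y=\emptyset.$$
Its rank is then $\operatorname{rank}B[Y',I\cup X]+\operatorname{rank}B[X',J\cup Y]$. Each deletion lowers rank by at most one, so
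$$\operatorname{rank}H\le|U\setminus(X\cup Y')|+\operatorname{rank}B[Y',I\cup X]+|U\setminus(Y\cup X')|+\operatorname{rank}B[X',J\cup Y].\tag{5}$$
Choosing $Y'=U\setminus X$ and $X'=U\setminus Y$ gives $\operatorname{rank}H\le\kappa$.

If a matrix entry is an indeterminate that occurs nowhere else, then deleting its row or deleting its column lowers the rank. Otherwise, a row basis avoiding that row and a column basis avoiding that column would meet in a nonsingular submatrix. Bordering it with the entry would give a larger nonzero minor.

Apply this repeatedly to the diagonal entries of $P,N,N'$. It yields a choice with equality in (5). The right side of (5) is at least $\kappa$, because restoring a row raises rank by at most one. ∎

Thus $\mathrm{WR}$ is the minimum cut of the scalar network. It is also the rank of $Z[U,\mathcal I]^\top PZ[U,\mathcal I^c]$, which can be computed by substituting random numbers.

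For the upper bound in (4), let $X$ and $Y$ be all copies of $\mathcal I$ and $\mathcal I^c$. For the lower bound, let $S$ be a row basis of $A[\mathcal I^c,\mathcal I]$. Then $\{1\}\times S$ is linked, since $\gamma A[S,\mathcal I]$ has independent rows and $M[S,S]$ is invertible.

### B.2 Proof of Theorem 2

**Lemma 2.** *For any $\sigma$, parties holding $x_I$ and $x_J$ can make $\kappa$ real announcements, in a fixed order, after which one of them can compute $h_o$. Each announcement is a partial sum $\sum_vB_{uv}h_v$. All local computations are compositions of affine maps and $\sigma$.*

*Proof.* Fix a minimum cut $(X,Y)$ and process the neurons in order. For $u\notin X$, the first party announces $\sum_{v\in I\cup X}B_{uv}h_v$ if row $u$ of $B[U\setminus X,I\cup X]$ is outside the span of the earlier rows. Otherwise this sum is a fixed linear combination of earlier announcements. The second party does the same for $u\notin Y$, using $J\cup Y$. There are $\kappa$ announcements in total. By induction, the first party knows $h_u$ for every $u\notin Y$, and the second for every $u\notin X$. ∎

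Write the $j$th announcement as $\mu_j(x;\zeta_1,\dots,\zeta_{j-1})$, where the $\zeta_i$ stand for earlier announcements. Write the output as $\Phi(x;\zeta)$. Each of these functions is real-analytic and depends on only one of $x_I,x_J$.

Fix a point of the cube, and translate the announcements so that they vanish there. Choose radii $r_\kappa,\dots,r_1$ in this order, and then a neighborhood of the point, each sufficiently small. We can thereby ensure that for $|\zeta_i|\le2r_i$ and $x$ in the neighborhood, all the functions are bounded and holomorphic in $\zeta$, with $|\mu_j|\le r_j/2$. Applying Cauchy's formula to $\zeta_\kappa,\dots,\zeta_1$ in turn gives
$$h_o(x)=\frac1{(2\pi i)^\kappa}\oint_{|\zeta_1|=r_1}\!\cdots\oint_{|\zeta_\kappa|=r_\kappa}\frac{\Phi(x;\zeta)}{\prod_j(\zeta_j-\mu_j(x;\zeta_{<j}))}\,d\zeta_\kappa\cdots d\zeta_1.$$

For fixed $\zeta$, the integrand is a function of $x_I$ times a function of $x_J$. It is holomorphic and uniformly bounded on the annuli $\frac34r_j\le|\zeta_j|\le\frac43r_j$, so its Laurent coefficients decay geometrically. The trapezoidal rule with $q$ points per circle therefore has error $O((3/4)^q)$. Its real part has separation rank at most $2q^\kappa$.

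By compactness, the cube can be partitioned into finitely many boxes, each inside such a neighborhood. Indicators of boxes are separable. Summing over the boxes with $q=O(\log1/\varepsilon)$ proves the theorem. ∎

### B.3 Proof of Theorem 3

We use three published results.

- **Ax (1971).** Let $y_1,\dots,y_m$ be complex power series in variables $x$, with the $y_j-y_j(0)$ linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+\operatorname{rank}(\partial y/\partial x)$ over $\mathbb C$.
- **Pólya (1928).** A monic real polynomial of degree $d\ge1$ has absolute value greater than $\tau^d$ outside a subset of $\mathbb R$ of measure at most $4\tau$.
- **Cartan's estimate.** Let a connected open set $\mathcal O\subseteq\mathbb C$ contain a point $p$ and a compact real interval. There is $C$ such that, for $0<\tau<1/2$, every holomorphic $F$ with $\sup_{\mathcal O}|F|\le e^E$ and $|F(p)|\ge e^{-E}$ satisfies $|F|\ge\tau^{CE}$ on the interval outside a set of measure $\tau$. This is the disc estimate of Levin (1996, Lecture 11), applied along a finite chain of discs.

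#### B.3.1 Independence of the Neurons

With $E=e^z$, the standard activations are
$$\frac{E^2-1}{E^2+1},\qquad\frac E{1+E},\qquad\frac{zE}{1+E},\qquad\frac{z(E^2+2E)}{E^2+2E+2}.$$
As a rational function of $E$, each has $\nu\in\{1,2\}$ poles. They are simple, and none is at $0$ or $\infty$. Differentiation acts as $\partial_z+E\partial_E$, which raises each pole order by one and creates no new pole. Hence $\sigma,\sigma',\sigma''$ have degrees $\nu,2\nu,3\nu$ in $E$.

**Lemma 3.** *A nonzero polynomial in $(g_u,s_u)_{u\in U}$, of degree at most one in each $s_u$, does not vanish identically under the substitution $g_u=\sigma'(z_u(x))$, $s_u=\sigma''(z_u(x))$.*

*Proof.* Put $E_u=e^{z_u}$ and $K_u=\mathbb C(x,E_v:v<u)$, so that $z_u\in K_u$. We first show by induction that the input coordinates and the $E_u$ are algebraically independent.

Assume this for the neurons before $u$. For $v<u$, the function $z_v$ is then nonconstant, and $h_v$ is a nonconstant rational function of $E_v$ over $K_v$. Thus $h_v\notin K_v$. It follows that $1$, the inputs, and the $h_v$ with $v<u$ are linearly independent. Since the rows of $B$ are independent over $\mathbb Q$, the $z_v$ with $v\le u$ are independent over $\mathbb Q$ modulo constants.

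Let there be $m$ of these neurons and $d$ inputs. For $c$ outside a countable set, the independence persists when $cx_1,\dots,cx_d$ are added to the list. The enlarged list has Jacobian rank $d$. By Ax's theorem, $\mathbb C(x,e^{cx},E_v:v\le u)$ has transcendence degree at least $m+2d$. This is its number of generators, which completes the induction.

Now induct on the last neuron $u$ whose variables occur in the polynomial. After substituting the earlier variables, the polynomial becomes $P(g_u)+s_uQ(g_u)$, where $P,Q$ have coefficients in $K_u$ and are not both zero. Suppose it vanishes on substituting for $u$. Since $\sigma'(z_u)$ is transcendental over $K_u$, we have $Q\ne0$. Then $\sigma''(z_u)$ is a rational function of $\sigma'(z_u)$ over $K_u$. Degrees in $E_u$ multiply under composition, so $2\nu$ divides $3\nu$, a contradiction. ∎

#### B.3.2 The Mixed Hessian

If $\kappa=0$, Lemma 2 shows that $h_o$ depends on one side only. Part 1 follows, and part 2 holds because $f\not\equiv0$ for almost all parameters. Assume from now on that $\kappa\ge1$.

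**Lemma 4.** *At almost every input, the mixed Hessian of $h_o$ has rank $\kappa$, and*
$$\begin{pmatrix}\partial^2z_o/\partial x_I\partial x_J&\nabla_Iz_o\\(\nabla_Jz_o)^\top&0\end{pmatrix}\tag{6}$$
*has a nonzero minor of order $\kappa+1$ that uses its last row and column.*

*Proof.* For $u\ne o$, let $\pi_u$ be the sum, over paths from $u$ to $o$, of the product of the weights and of the $g_v$ at interior neurons. Distinct paths give distinct monomials, so $\pi_u\ne0$.

Some linked set of size $\kappa$ contains $o$. To see this, take a linked $T$ of size $\kappa$, and columns $I'\subseteq I$, $J'\subseteq J$ giving nonzero minors. Suppose $o\notin T$, and let $u$ be the last element of $T$. No row indexed by $T$ involves $g_u$, whereas
$$Z_o=g_u\pi_uZ_u+(\text{terms without }g_u).$$
On replacing $u$ by $o$, the coefficient of $g_u$ in each minor is $\pi_u$ times the old minor. So we may assume $o\in T$.

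With $g_u=\sigma'(z_u)$ and $s_u=\sigma''(z_u)$, the chain rule gives
$$\nabla^2z_o=\sum_{u\ne o}\pi_us_uZ_u^\top Z_u,\qquad\nabla^2h_o=g_o\nabla^2z_o+s_oZ_o^\top Z_o.$$
By Cauchy–Binet and Lemma 1, mixed minors of order greater than $\kappa$ vanish. The minor $\det\nabla^2h_o[I',J']$ is a polynomial of degree at most one in each $s_u$. Its coefficient of $\prod_{u\in T}s_u$ is
$$g_o^{\kappa-1}\Big(\prod_{u\in T\setminus\{o\}}\pi_u\Big)\det Z[T,I']\det Z[T,J']\ne0.$$
Its coefficient of $s_o$ is $-g_o^{\kappa-1}$ times the corresponding minor of (6). Both minors are therefore nonzero polynomials. By Lemma 3 they give nonzero analytic functions of $x$, which vanish only on a null set. ∎

#### B.3.3 From the Hessian to Approximate Rank

We now prove part 2. Constants $C$ may change from line to line but do not depend on the integer $m$ introduced below.

**Step 1: local coordinates.** Fix an interior point $x^0$ of the cube at which Lemma 4 holds, and put $z^0=z_o(x^0)$. Both gradients in (6) are nonzero. We can thus take
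$$\xi_0=z_o(x_I,x_J^0)-z^0,\qquad\eta_0=z_o(x_I^0,x_J)-z^0$$
as the first coordinates of analytic charts centered at $x_I^0$ and $x_J^0$. The mixed Hessian in the remaining coordinates has rank two less than (6), hence at least $\kappa-1$. Change those coordinates linearly and set the unused ones to zero. This leaves $\xi=(\xi_0,\xi')$ and $\eta=(\eta_0,\eta')$ in $\mathbb R^\kappa$, with identity mixed Hessian in $(\xi',\eta')$.

Give $\xi_0,\eta_0$ weight $1$ and the other coordinates weight $1/2$. Every monomial of $z_o-z^0-\xi_0-\eta_0$ involves both sides. Hence
$$S:=z_o-z^0=S_0+(\text{terms of weight}>1),\qquad S_0:=\xi_0+\eta_0+\langle\xi',\eta'\rangle.$$
With $\beta=b+\lambda z^0$, we have $f=a\sigma(\beta+\lambda S)+F_0$. This change of parameters preserves null sets.

**Step 2: a determinant bound.** Let $N=(m+1)^\kappa$. For a function $F$, let $\mathcal T_m(F)$ be the $N\times N$ matrix of its Taylor coefficients at $\xi^\alpha\eta^{\bar\alpha}$, where $\alpha,\bar\alpha\in\{0,\dots,m\}^\kappa$. We claim that for almost all $(a,\lambda,\beta)$,
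$$|\det\mathcal T_m(f)|\ge m^{-CmN}\quad\text{for all large }m.\tag{7}$$

The determinant has degree at most $N$ in $a$. Its coefficient of $a^N$ is $\det\mathcal T_m(\sigma(\beta+\lambda S))$.

All monomials of $S^j$ have weight at least $j$, and its part of weight $j$ is $S_0^j$. So the latter determinant is a polynomial in $\lambda$ of degree at most
$$d:=2\sum_\alpha\operatorname{weight}(\xi^\alpha)\le2\kappa mN.$$
Its coefficient of $\lambda^d$ is
$$\Delta_m(\beta):=\det\mathcal T_m(\sigma(\beta+S_0)).$$

Put $Q=\mathcal T_m(1/(1-S_0))$. An entry of $\mathcal T_m(\sigma(\beta+S_0))$ whose monomial has integer weight $j$ equals $\sigma^{(j)}(\beta)/j!$ times the corresponding entry of $Q$. All other entries of both matrices vanish. Every standard $\sigma$ is meromorphic on $\mathbb C$ and has a simple pole $p$, with residue $c\ne0$. Expanding the determinant gives
$$\lim_{\beta\to p}(\beta-p)^{d+N}\Delta_m(\beta)=(-1)^dc^N\det Q.$$

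The matrix $Q$ has integer entries. It is block diagonal, with one block for each common exponent $\omega$ of $\xi'$ and $\eta'$. That block has entries
$$\frac{(i+j+|\omega|)!}{i!\,j!\,\omega!}=\frac1{\omega!}\int_0^\infty\frac{s^i}{i!}\,\frac{s^j}{j!}\,s^{|\omega|}e^{-s}\,ds\qquad(0\le i,j\le m).$$
It is a Gram matrix of independent functions. Thus $Q$ is positive definite, and $\det Q\ge1$.

Fix a compact real interval. Choose a bounded connected open set $\mathcal O$ containing it and $p$, whose closure contains no other pole. Subtracting the principal part of $\sigma$ and applying Cauchy's inequalities gives
$$|(\beta-p)^{j+1}\sigma^{(j)}(\beta)/j!|\le C^{j+1}\quad\text{on }\mathcal O.$$
An entry of $Q$ of weight $j$ is at most $(\kappa+1)^j$. Consequently $(\beta-p)^{d+N}\Delta_m(\beta)$ is holomorphic on $\mathcal O$, with modulus at most $e^{CmN}$ there and at least $e^{-CmN}$ at $p$.

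Apply Cartan's estimate with $\tau=m^{-2}$, followed by the Borel–Cantelli lemma. For almost every real $\beta$, this gives $|\Delta_m(\beta)|\ge m^{-CmN}$ for all large $m$. Next apply Pólya's theorem with the same $\tau$, first in $\lambda$ and then in $a$. This loses factors $m^{-2d}$ and $m^{-2N}$. Borel–Cantelli and Fubini's theorem give (7).

Fix parameters satisfying (7). By Cauchy's inequalities, all singular values of $\mathcal T_m(f)$ are at most $e^{Cm}$. Their product obeys (7), so
$$\mathcal T_m(f)\text{ has at least }N/2\text{ singular values}\ \ge m^{-Cm}.\tag{8}$$

**Step 3: arbitrary approximations.** Choose $0<\rho<1$ such that $f$ is holomorphic near the closed polydisc of radius $5\rho$ in $(\xi,\eta)$, and $[-\rho,\rho]^{2\kappa}$ maps into the cube. Let $\Pi$ be tensor-product Lagrange interpolation at $q$ equally spaced points of $[-\rho,\rho]$ in each coordinate.

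On the polydisc of radius $\rho$, Hermite's remainder formula gives $|f-\Pi f|\le C2^{-q}$. Indeed, the nodal polynomial has modulus at most $(2\rho)^q$ on the inner disc and at least $(4\rho)^q$ on the outer circle. Each univariate Lagrange polynomial has modulus at most $q^{q-1}$ on the inner disc. Therefore, if $\tilde f$ is within $\varepsilon$ of $f$ on the cube, then $|\Pi f-\Pi\tilde f|\le\varepsilon q^{2\kappa q}$ on the inner polydisc. Cauchy's inequalities yield
$$\|\mathcal T_m(f)-\mathcal T_m(\Pi\tilde f)\|_{\mathrm{op}}\le N\rho^{-2\kappa m}\big(C2^{-q}+\varepsilon q^{2\kappa q}\big).$$

Take the largest $m$ with $m(\log m)^4\le\log(1/\varepsilon)$, and let $q=\lceil m(\log m)^2\rceil$. For small $\varepsilon$, the right side is below the threshold in (8). Thus $\mathcal T_m(\Pi\tilde f)$ has rank at least $N/2$.

The charts and the interpolation act separately on the two sides, so this rank is at most $\mathrm{sep}(\tilde f;I)$. Finally, $m+1\ge\log(1/\varepsilon)/(\log\log(1/\varepsilon))^4$. This proves Theorem 3. ∎

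### B.4 Proof of Theorem 4

Consider the network with neurons $U_{\mathcal R}\times\{1,\dots,D\}$ and one head neuron $o$.

**Upper bound.** Take a minimum cut of the scalar network and copy it to all channels. Without $o$, both cut matrices are block diagonal across layers. Each block has the form $E\otimes\Omega+A'\otimes W$, where $E$ and $A'$ are corresponding submatrices of $\mathrm{Id}$ and $A$.

Suppose $\Omega$ is invertible and $\Omega^{-1}W$ is diagonalizable over $\mathbb C$, with eigenvalues $\gamma_1,\dots,\gamma_D$. The block then has rank
$$\sum_{c=1}^D\operatorname{rank}(E+\gamma_cA')\le D\operatorname{rank}_{\mathbb R(\gamma)}(E+\gamma A').$$
Such weights are dense, and an upper bound on rank is a closed condition. So the bound holds for all weights. Adding $o$ to $X$ adds one row to the second cut matrix. Hence $\kappa\le D\cdot\mathrm{WR}+1$. Applying Theorem 2 to each term of (2) proves part 1.

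**Generic value.** Each rank in Definition 3 attains its maximum outside a proper algebraic set of weights. Thus $\kappa$ attains its maximum $\kappa^*$ almost everywhere. Take $\Omega^{(l)}=\mathrm{Id}$ and $W^{(l)}=\gamma_0\mathrm{Id}$, with $\gamma_0$ generic. The hidden network is then $D$ disjoint copies of the scalar network, and has a linked set of size $D\cdot\mathrm{WR}$. By Lemma 1, $\kappa^*\ge D\cdot\mathrm{WR}$.

**Lower bound.** For almost all weights, each matrix $\mathrm{Id}\otimes\Omega^{(l)}+A\otimes W^{(l)}$ is invertible, the row of $o$ is nonzero, and every neuron has a path to $o$. Rows from different layers have disjoint supports, so the rows of $B$ are independent.

Write $w_1=\lambda w$ with $w$ on the unit sphere. Apply Theorem 3 to the first term of (2), letting $F_0$ be the sum of the other terms. Since $\mathrm{sep}_\varepsilon$ is upper semicontinuous in the weights and monotone in $\varepsilon$, the set where the lower exponent is below $\kappa^*$ is Borel. By Fubini's theorem it is null. Theorem 2 bounds the upper exponent by $\kappa^*$, which proves part 2. ∎

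**The recurrent example.** Let $h_s^{(l)}=\sigma(W^{(l)}h_{s-1}^{(l)}+V^{(l)}h_s^{(l-1)}+b^{(l)})$, with zero initial states. Cutting between times $S$ and $S+1$ gives $\kappa\le LD$.

For identity weights, consider in each channel the $L$ neurons $(l,S+L+1-l)$. The second half reaches them by disjoint vertical paths. The first half reaches them by the disjoint paths that rise from input $S+1-l$ to layer $l$ and then move forward in time. By planarity, all terms in each of the two Lindström–Gessel–Viennot expansions have the same sign. The set is therefore linked, and generically $\kappa=LD$.

When all $V^{(l)}$ are invertible, the rows of $B$ are independent, as one sees by considering the latest time in a supposed dependence. The preceding argument now applies.

### B.5 Proof of Theorem 5

**Upper bound.** The bound $\kappa\le D\cdot\mathrm{WR}+1$ does not involve $\sigma$. For fixed rational weights and grid inputs, the announcements of Lemma 2 are bounded multiples of $2^{-r}/q$, for a fixed integer $q$. There are thus $O(2^{r\kappa})$ transcripts. The inputs producing a given transcript form a product set, on which the output depends on one side only. Sum over transcripts and head neurons.

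**Lower bound.** The case $\mathrm{WR}=0$ is trivial. Otherwise, take a linked set $T$ of size $\mathrm{WR}$ in the scalar network, with nonzero minors in columns $I'\subseteq\mathcal I$ and $J'\subseteq\mathcal I^c$. Fix a rational $\gamma>0$ that keeps both minors nonzero.

The matrix $Z$ is affine in each $g_u$, with a coefficient of rank at most one. Its minors are therefore affine in each $g_u$. So there are $0/1$ assignments $g,g'$ for which
$$P=Z[T,I'](g)\qquad\text{and}\qquad Q=Z[T,J'](g')$$
are invertible. Choose a positive integer $q$ making $qP^{-1}$ and $qQ^{-1}$ integral. Let $K=\lfloor(D-13)/3\rfloor$.

*Control.* Three channels can deliver a prescribed bit $c_l$ to a vertex at each layer $l$, through the base-four encoding of Siegelmann and Sontag (1995). Put $s_l=\sum_{j=l}^Lc_j4^{l-j-1}$, and let the state entering layer $l$ be
$$\big(s_l,\ \sigma(s_l-1/8),\ \sigma(s_l-1/4)\big).$$
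Then $c_l$ is eight times the difference of the last two entries, and $s_{l+1}=4s_l-c_l$. Both are linear in the state, so the root weight can perform the update. The initial state lies on the grid for large $r$. We use nine channels to deliver $g$, $g'$ and the indicator of $T$, with all bits zero outside $U_{\mathcal R}$.

*Routing.* For a sufficiently large integer $\Lambda$, a channel with update
$$h_i^{(l)}=\sigma\big((Mh^{(l-1)})_i-\Lambda(1-g_{(l,i)})\big)$$
and inputs in $[0,1]$ satisfies $(Mh^{(l-1)})_i=Z_{(l,i)}(g)\,h^{(0)}$. Use $K$ data channels and one reference channel of this kind, and the same number with $g'$.

All these channels have baseline input $1/2$ at every vertex. In the $k$th data channel for $g$, add $2^{-r}qP^{-1}a^k$ on $I'$. In the $k$th data channel for $g'$, add $2^{-r}qQ^{-1}\bar a^k$ on $J'$. Here
$$a^k,\bar a^k\in\{0,\dots,\lfloor c2^r\rfloor\}^T,$$
and the constant $c>0$ is small enough to keep all inputs in $[0,1]$. At $u\in T$, the aggregated data exceed the aggregated references by $2^{-r}qa_u^k$ and $2^{-r}q\bar a_u^k$.

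*Comparison.* For each $k$, one more channel applies ReLU to the difference of these two quantities, with a further $\Lambda$ subtracted outside $T$. It holds $2^{-r}q\max(a_u^k-\bar a_u^k,0)$ at $u\in T$ and zero elsewhere. An accumulator channel applies $M$ to the sum of its own previous value and the previous comparison values. These channels start at zero. A last channel copies the constant input $2^{-r}$. In total we use $13+3K\le D$ channels.

Every $u\in T$ lies in $U_{\mathcal R}$, and $M$ is positive on edges and on the diagonal. Hence one head neuron can compute
$$2^{-r}\sigma\Big(\mu-\sum_{k=1}^K\sum_{u\in T}p_u\max(a_u^k-\bar a_u^k,0)\Big),$$
where the $p_u>0$ are rational constants and $\mu=\min_up_u$. This is nonzero exactly when $a\le\bar a$ coordinatewise. In lexicographic order, the matrix of these values is triangular with nonzero diagonal. Its rank is $(\lfloor c2^r\rfloor+1)^{K\cdot\mathrm{WR}}$, which lower bounds $\mathrm{sep}^{(r)}(f;\mathcal I)$. ∎

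### B.6 Proof of Theorem 6

Fix an integer $m\ge2$ with $(3m)^\eta>90$, and let $d$ be large. The right vertices are $\mathcal P=\{0,\dots,m-1\}^d$. The left vertices are a disjoint copy of $\{-m,\dots,m-1\}^d$. Add isolated vertices so that $n=(3m)^d$. Put
$$\alpha=2^{d/(2m^2)}=n^{2\delta}\ge2,\qquad\delta=\frac1{4m^2\log_2(3m)}.$$

**Directions.** Squared norms on $\mathcal P$ take at most $m^2d$ values. The number of integer vectors of squared norm below $d$ is at most $e^d(\sum_{j\in\mathbb Z}e^{-j^2})^d\le5^d$. Greedy selection therefore gives a set $\mathcal C\subseteq\mathcal P$ of at least $m^d/(5^dm^2d)$ vectors with equal norms and pairwise squared distances at least $d$. For distinct $w,w'\in\mathcal C$,
$$\langle w',w\rangle\le\|w\|^2-d/2.\tag{9}$$

**Edges.** For $w\in\mathcal C$, define
$$F_j=\{v\in\mathcal P:\langle v,w\rangle\le m^2d-jd/2\}.$$
Then $F_0=\mathcal P$ and $F_{2m^2+1}=\emptyset$. Let $j$ be the first index with $|F_{j+1}|<|F_j|/\alpha$. It satisfies $|F_j|\ge m^d/\alpha^{2m^2}=(m/2)^d$. Set $S_w=F_{j+1}$, and let $\mathcal M_w$ join each right vertex $v\in F_j\setminus F_{j+1}$ to the left vertex $v-w$. This is a matching, and
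$$|\mathcal M_w|\ge\tfrac12(m/2)^d,\qquad|\mathcal M_w|\ge\tfrac\alpha2|S_w|.$$
Let $\mathcal G$ be the union of these edge-disjoint matchings. For large $d$, it has at least $(m^2/10)^d/(2m^2d)\ge n^{2-\eta}$ edges.

If $v-w$ is a left endpoint of $\mathcal M_w$, each of its other neighbors has the form $v-w+w'$ with $w'\ne w$. By (9), that neighbor lies in $S_w$.

**The partition.** Some matching $\mathcal M_w$ loses $k\ge n^{-\delta}|\mathcal M_w|>0$ edges in $\mathcal H$. Let $\mathcal I$ consist of $S_w$ and the left endpoints of these $k$ edges.

In $\mathcal G$, these edges give a nonsingular diagonal $k\times k$ submatrix of $A[\mathcal I^c,\mathcal I]$. By (4), $\mathrm{WR}_L^{\mathcal G}(\mathcal I)\ge k$. In $\mathcal H$, every edge crossing the partition meets $S_w$. By (4) again,
$$\mathrm{WR}_L^{\mathcal H}(\mathcal I)\le2L|S_w|\le\frac{4L}{\alpha}|\mathcal M_w|\le4Ln^{-\delta}k.\qquad∎$$
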